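# Trust, Don't Trust, or Rotate: Globally Convergent Reward Learning from Disjoint Multi-Expert Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a signed trust for each annotator lets a reward model use reliable feedback, ignore noise, and invert adversarial labels. The resulting likelihood is nonconvex, and its known guarantees need a good initial point or well-spread random comparisons. We show that with disjoint comparisons, training can fail despite infinite data, an identifiable reward, and a reliable majority. We then remove the obstruction by giving the reward head $r$ outputs and each expert a trust vector in $\mathbb R^r$, coupled by an alignment penalty. If the true logits are bounded by $B$, the population loss is benign for every set of comparisons and every mix of experts **if and only if**
$$r\ \ge\ 3+\cosh^2(B/2).$$
The threshold is independent of the feature dimension $d$, the number of experts $K$, and who labeled what. For $N$ adaptively collected binary labels and $r$ logarithmic in $K$, every local minimum of a regularized loss has mean squared logit error $\tilde O((d+K)/N)$. The constant depends only on $B$ and on how evenly difficult the experts' queries are. Local descent reaches this rate from any start in polynomial time. When the reward is identifiable we recover it, and a final vote selects the sign of the reliable majority.

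## 1 Introduction

Preference data usually come from several annotators who answer different questions and differ in quality. TriTrust-PBRL (TTP; Hosseini et al., 2026) multiplies reward differences by a learned signed trust for each expert and trains the reward and the trusts together. It performs well in experiments, even when no two experts see the same pair.

Its analysis leaves open whether joint training finds the reward. The gradient analysis holds the reward fixed. The identifiability theorem needs overlapping comparisons and says nothing about optimization. The rule that zero initialization follows a reliable majority is supported by a heuristic and by simulations.

The difficulty is real. A scalar trust can change sign only by passing through zero, where the model gives up its fit to that expert. With disjoint data, the reward can adapt to a wrong sign on one expert's private queries, and this barrier then keeps the sign wrong.

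We let trust **rotate** instead. A vector can turn from $v$ to $-v$ without vanishing. The question is how many dimensions are needed before no configuration of experts can trap the learner. This paper contributes:

- the exact dimension at which the lifted loss becomes benign for all comparison designs, with counterexamples in every smaller dimension (Theorem 1);
- a finite-sample guarantee for every approximate local minimum, optimal in $d$, $K$ and $N$ up to logarithms, that allows adaptive queries, singly labeled pairs, and misspecification (Theorem 2); and
- a counterexample to branch selection by initialization, and a voting rule that provably succeeds (Proposition 1, Corollary 1).

Section 2 reviews earlier work, Section 3 gives the method, and Section 4 states the guarantees. All proofs are in the appendices.

## 2 Related Work

Three lines of research are relevant: (i) preference models with annotator reliability, (ii) shared linear representations, and (iii) benign landscapes after relaxation. To our knowledge, none gives a global landscape guarantee for signed trust under arbitrary comparisons.

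### 2.1 Ranking and Reward Learning with Annotator Reliability

Jin et al. (2020) study the signed model for a fixed set of items and prove that alternating gradient descent converges when started near the truth. Shejole et al. (2026) analyze an EM algorithm under uniform sampling. They control local minima of its M-step through a restricted isometry property, established with a number of labels of order (workers) × (items), and conclude that EM reaches a stationary point. Xu et al. (2026) treat positive trusts when every judge can be sampled on every pair. Liu et al. (2025) analyze alternating descent with context-dependent rationality. For one annotator of known rationality the problem is convex, and Zhu et al. (2023) obtain error $O(d/N)$ for any fixed design. Theorem 2 is a counterpart of that bound for unknown signed trusts.

### 2.2 Shared Linear Representations

The model is a multi-task problem with a one-dimensional shared representation. Covering arguments give rates of order $(d+K)/N$ for the *global* empirical minimizer (Du et al., 2021; Hu et al., 2021), and our Lemma 2 is an argument of that standard kind. The efficient methods of Tripuraneni et al. (2021) and Zhang et al. (2024) use random covariates with nonsingular covariance in each task. Here each expert may see only its own small subspace.

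### 2.3 Benign Landscapes after Relaxation

Low-rank relaxation goes back to Burer and Monteiro (2003). The closest results concern synchronization, where a constant dimension suffices on every connected graph (Markdahl et al., 2018; McRae and Boumal, 2024). From McRae and Boumal we borrow the idea of averaging the Hessian over directions built from the ground truth. Similar averaging appears in the theory of harmonic maps (Leung, 1982).

Synchronization has a quadratic loss and unknowns of known magnitude. Trusts have unknown, possibly zero, magnitudes and are seen through binary labels. This is closer to rank-one matrix completion, whose usual factorization can have exponentially many spurious minima on general sampling patterns (Yalcin et al., 2022). Other positive results on overparameterization assume restricted isometry (Zhang, 2021) or complete observations (Criscitiello et al., 2025). Our new ingredients are the alignment penalty, the reflected test directions of Lemma 1, and a regularizer compatible with them.

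## 3 Proposed Method: Joint Reward and Vector Trust Learning

### 3.1 Model and Objective

The true reward is $R^*(\tau)=\langle\theta^*,\phi(\tau)\rangle$, with known features $\phi(\tau)\in\mathbb R^d$. This includes tabular rewards and linear heads on a frozen network. Remark 1 treats trained features.

In round $t\le N$, a pair of trajectories and an expert $k_t\le K$ are chosen, possibly depending on the whole past. Let $x_t$ be the pair's feature difference, with $\|x_t\|\le1$. As in TTP, the label $y_t\in\{0,1\}$ has conditional mean
$$\pi_t=\sigma(z_t^*),\qquad z_t^*=\alpha_{k_t}\langle x_t,\theta^*\rangle,\qquad |z^*_t|\le B, \tag{1}$$
where $\sigma$ is the logistic function and $B>0$. The trusts $\alpha_k$ may be positive, zero, or negative. Let $X$ have rows $x_t^\top$, and let $X_k$ contain the $m_k\ge1$ rows labeled by expert $k$. We call $(X_k)$ the *design*. Matrix norms are Frobenius norms, and $C,C_0$ denote absolute constants.

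Put
$$\lambda=\sigma'(B),\qquad \chi=\frac1{4\lambda}=\cosh^2(B/2).$$
Let $\psi(z)=\log(1+e^z)$ on $[-B,B]$, continued so that $\psi''=\max(\sigma',\lambda)$. Then $\lambda\le\psi''\le\chi\lambda$, and $\psi(z)\ge\log(1+e^z)$ everywhere.

We learn a head $\Theta\in\mathbb R^{d\times r}$ and trusts $V=(v_1,\dots,v_K)$, with $v_k\in\mathbb R^r$. With fitted logits $z_t=x_t^\top\Theta v_{k_t}$, the loss is
$$\mathcal L(\Theta,V)=\sum_{t=1}^N\Big[\psi(z_t)-y_tz_t+\frac\lambda2\Big(\|\Theta^\top x_t\|^2\|v_{k_t}\|^2-z_t^2\Big)\Big]. \tag{2}$$
The last term is the *alignment penalty*. It is nonnegative, and vanishes when the vector reward difference is parallel to the trust. For $r=1$ it is identically zero, and (2) is the TTP negative log-likelihood wherever the fitted logits lie in $[-B,B]$.

**Two properties of the design.** When using the following quantities, we assume that every $X_k\theta^*\ne0$ and some $\alpha_k\neq0$. We fix the scale by $\|X\theta^*\|^2=N$.

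The *imbalance* compares mean squared reward gaps across experts:
$$\kappa=\frac{\max_k\|X_k\theta^*\|^2/m_k}{\min_k\|X_k\theta^*\|^2/m_k}.$$
It involves only the direction $\theta^*$. It is large when some expert receives much closer comparisons than another.

The *connectivity* $\gamma$ is the largest number such that, for all $\theta$,
$$\sum_k\alpha_k^2\,\mathrm{dist}^2(X_k\theta,\ \mathbb RX_k\theta^*)\ \ge\ \gamma\,\mathrm{dist}^2(X\theta,\ \mathbb RX\theta^*). \tag{3}$$
The logits determine $X\theta^*$ up to a scalar exactly when $\gamma>0$. Indeed, any $\theta$ that explains the logits makes the left side zero. Conversely, if $\gamma=0$, some $\theta$ with $X\theta\notin\mathbb RX\theta^*$ has $X_k\theta=c_kX_k\theta^*$ whenever $\alpha_k\ne0$. Then $\theta^*+s\theta$, with nonzero trusts changed to $\alpha_k/(1+sc_k)$, gives the same logits for small $s$.

### 3.2 Curvature Analysis of Expert Trust

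To see why a few dimensions help, suppose the loss were quadratic. Add the true reward to the heads, $\Theta\mapsto\Theta+\theta^*\xi^\top$, and re-optimize the trusts. Each expert's excess loss then has the form $a/(\|\xi-\xi_0\|^2+b)$ with $a,b\ge0$. Such functions are superharmonic in $\xi$ when $r\ge4$. Superharmonicity survives summation over experts and rules out strict local minima.

The following lemma is the corresponding statement for a nonquadratic, noisy loss. It concerns one expert; think of $U=X_k\Theta$ and $u=X_k\theta^*$. Write $\xi_1,\dots,\xi_r$ for the standard basis of $\mathbb R^r$.

**Lemma 1 (Reflection inequality).** *Let $r\ge2$, and let $g:\mathbb R^m\to\mathbb R$ be $C^2$ with $\lambda I\preceq\nabla^2g\preceq\chi\lambda I$. Define*
$$\ell(U,v)=g(Uv)+\tfrac\lambda2\big(\|U\|^2\|v\|^2-\|Uv\|^2\big).$$
*Fix a nonzero $U\in\mathbb R^{m\times r}$, and $v\in\mathbb R^r$, $u\in\mathbb R^m$, $\alpha\in\mathbb R$. Put $z=Uv$, $z^*=\alpha u$, $w=\|u\|^2/\|U\|^2$, $s=\langle\nabla_v\ell,v\rangle$, and*
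$$D=\|z-z^*\|^2+\big(\|U\|^2\|v\|^2-\|z\|^2\big),$$
$$M=\langle\nabla g(z)-\nabla g(z^*),z-z^*\rangle-\lambda\|z-z^*\|^2\ \ge0 .$$
*Let $P$ be a reflection in a hyperplane with $Pv=-v$, and set $\Delta_j=(u\xi_j^\top,\ w\alpha P\xi_j)$. Then*
$$\sum_{j=1}^r\nabla^2\ell[\Delta_j,\Delta_j]\le w\Big\{-\lambda(r-3-\chi)D+2(r-2)\big(s-M-\langle\nabla g(z^*),z-z^*\rangle\big)\Big\}. \tag{4}$$

The reward component of $\Delta_j$ comes from one change, $\theta^*\xi_j^\top$, shared by all experts. Inequality (4) can therefore be summed over experts whatever their queries are.

### 3.3 Finite-Sample Enhancements

With noisy labels, two further problems arise. Let $G\ge1$ be a known bound on all $|\alpha_k|\|\theta^*\|$, and set $\eta=1/(NG^2)$.

1. **Unbounded trust.** If $X_k\Theta$ nearly vanishes, the loss barely constrains $v_k$. We add a small ridge.
2. **Uneven weights.** The factor $w$ in (4) can amplify one expert's noise. We control it through
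$$H_k=\frac{X_k^\top X_k}{m_k}+\eta I,\quad \rho_k=\mathrm{tr}(\Theta^\top H_k\Theta),\quad S=\Big(\sum_k\rho_k^{-p}\Big)^{1/p},\quad T=\Big(\sum_k\rho_k^{p}\Big)^{1/p},$$
with $p=r/4$. This exponent keeps the barrier $S$ superharmonic along the directions above.

The training objective, defined for $\Theta\ne0$, is
$$F=\mathcal L+\frac{\lambda\eta}2\|\Theta\|^2\sum_km_k\|v_k\|^2+\mu(S+T). \tag{5}$$
Call a point *near-critical* if
$$\|\nabla F\|\,\|(\Theta,V)\|\le1,\qquad \nabla^2F\succeq-\frac{\eta^2}{8rKG^2(1+S^2)}\,I. \tag{6}$$
Every local minimum is near-critical.

**Algorithm 1 (Vector trust).** *Inputs: the data, $B,G,r,\mu$, and a trust threshold $a>0$.*

1. Start anywhere with $\Theta\ne0$. Take gradient or negative-curvature steps on $F$ until (6) holds.
2. Let $q$ be a top right singular vector of $X\Theta$. Set $\hat\theta=\sqrt N\,\Theta q/\|X\Theta q\|$.
3. Set $\hat\alpha_k=\langle X_k\Theta v_k,X_k\hat\theta\rangle/\|X_k\hat\theta\|^2$, with $0/0=0$.
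4. Return $\hat\theta$ if $\sum_{k:|\hat\alpha_k|>a/2}m_k\,\mathrm{sign}(\hat\alpha_k)\ge0$, and $-\hat\theta$ otherwise.

## 4 Landscape, Branch Selection, and Statistical Guarantees

The *population loss* of a fixed design is obtained by replacing each $y_t$ with $\sigma(z_t^*)$.

**A reliable majority does not protect scalar trust.** An adversary can control a feature that the other experts see only weakly.

**Proposition 1.** *Fix $K\ge3$, positive learning rates for the reward and the trusts, and a common initial trust $a_0>0$. There is a design with $d=2$, $\gamma>0$, $K-1$ reliable experts, and one adversary for which the following holds. Gradient flow on the population TTP likelihood, started at $\theta=0$, keeps the adversary's trust positive forever. For all large times $\theta_1>0>\theta_2$, although both coordinates of $\theta^*$ are positive.*

**The critical dimension.** If $X_k\Theta=0$, the loss does not depend on $v_k$. Call a point *reduced* if all such trusts are set to zero. Call the loss *benign* if every reduced point with zero gradient and positive semidefinite Hessian is a global minimum.

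**Theorem 1 (Exact threshold).** *Fix $B>0$ and an integer $r\ge1$.*

*(a) If $r\ge3+\cosh^2(B/2)$, the population loss (2) is benign for every $d$ and $K$, every design, and all $\theta^*,\alpha$ satisfying (1). Every global minimum reproduces all true logits. If $\gamma>0$, it also satisfies $X\Theta=X\theta^*c^\top$ for some $c\ne0$.*

*(b) If $r<3+\cosh^2(B/2)$, there is a design with $d=r+1$, $K=2r$, $\gamma>0$, and equally reliable experts whose population loss has a reduced local minimum that is not global. The design can be chosen so that every nonzero combination of the columns of $X\Theta$ at this minimum is arbitrarily close to orthogonal to $X\theta^*$.*

For example, five dimensions are necessary and sufficient when $\sigma(B)=0.85$, six when $\sigma(B)=0.9$, and nine when $\sigma(B)=0.95$. For $r=1$, part (b) gives a bad local minimum of the TTP likelihood itself, at which one of two honest experts is flipped.

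**Finite samples.** We now allow the label means to deviate from (1), assuming only
$$\sum_t\big(\pi_t-\sigma(z_t^*)\big)^2\le A,\qquad |z_t^*|\le B .$$
The exact model has $A=0$. A positive $A$ can absorb a nonlinear part of the reward, or $A$ rounds answered arbitrarily.

**Theorem 2 (Every local minimum is accurate).** *Let $r\ge6+2\chi$, $\delta\in(0,1)$, and*
$$\mu\ \ge\ C_0\,\chi\Big(r(d+K)\log\frac{2N\chi G}{\delta}+A\Big).$$
*With probability at least $1-\delta$, every near-critical point of $F$ satisfies*
$$\sum_{t=1}^N(z_t-z_t^*)^2\ \le\ C\,\kappa^3K^{8/r}\chi\,\mu . \tag{7}$$
*From any start with value $F_0$, Step 1 of Algorithm 1 can be completed in time polynomial in $N,d,K,r,\chi,G,F_0$.*

Take $r=\lceil\max(6+2\chi,\log K)\rceil$ and the smallest allowed $\mu$. For fixed $B$ and $\kappa$, the mean squared error is then $\tilde O((d+K+A)/N)$. The theorem needs no overlap, identifiability, or majority, and the algorithm does not know $\kappa$.

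The order $d+K$ cannot be improved. One expert queried on $d$ coordinate vectors poses $d$ independent problems of estimating a coin's bias. Likewise, $K$ experts queried on one known gap pose $K$ such problems. Both cases have $\kappa=1$.

**Branch selection.** The likelihood cannot distinguish $(\theta^*,\alpha)$ from $(-\theta^*,-\alpha)$. A majority resolves this once the relative signs have been learned.

**Corollary 1 (Reward and orientation).** *In Theorem 2, suppose also that $r\ge\log K$, $\gamma>0$, and $X^\top X\succeq G^{-2}I$. On the same event,*
$$\min_{\pm}\frac1N\|X(\hat\theta\pm\theta^*)\|^2\le\frac{C\kappa^6\chi\mu}{\gamma N}. \tag{8}$$
*Suppose further that each $\alpha_k$ is zero or has $|\alpha_k|\ge a$, and that $\sum_km_k\,\mathrm{sign}(\alpha_k)\ge\beta N$ for some $\beta>0$. If*
$$N\ge C\kappa^7\chi\mu\,(\gamma^{-1}+a^{-2})/\beta,$$
*then the output of Algorithm 1 approximates $+\theta^*$ with the error in (8).*

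With equal workloads, the majority condition says exactly that reliable experts outnumber adversarial ones. Enlarging $G$ costs only a logarithm in the error, so the condition on $X^\top X$ is mild.

**Remark 1 (Trained features).** The proofs perturb only the last layer and the trusts. Theorem 1(a) therefore applies to a neural reward at any point whose last hidden features span the true reward differences. Theorem 2 also extends. Suppose $x_t$ is $L$-Lipschitz, with $L\geq1$, in $n$ hidden weights from a unit ball. Adding those weights to the net in Lemma 2 replaces $r(d+K)$ by $r(d+K)+n$ and puts $L$ inside the logarithm. Bound (7) then holds at every near-critical point whose own features admit $(\theta^*,\alpha)$ with the stated bounds $B,G,A$.

## 5 Limitations and Future Directions

The threshold is exact for the objective (2). It grows exponentially in $B$, and another penalty might need fewer dimensions. We have not optimized the powers of $\kappa$ and $\chi$. The finite-sample bound is informative only when the average number of labels per expert exceeds a polylogarithmic factor. For neural rewards, we do not prove that training finds adequate hidden features. Proposition 1 concerns gradient flow on the likelihood, and does not cover TTP's normalized two-path update. We report no experiments.

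## 6 Conclusion

On disjoint comparisons, scalar trust can trap joint training even when the data identify the reward. Vector trust removes these traps at a dimension set only by how decisive the experts can be. Under balanced query difficulty, local search then attains the optimal rate up to logarithms, and a reliable majority is needed only for the final choice of sign.

## Appendix A: Proof of the Reflection Inequality

Let $h(z)=g(z)-\frac\lambda2\|z\|^2$. Then $0\preceq\nabla^2h\preceq\lambda(\chi-1)I$ and
$$\ell=h(Uv)+\tfrac\lambda2\|U\|^2\|v\|^2.$$
Put $E=\|U\|^2\|v\|^2$ and $E^*=\|z^*\|^2$. We use the identities
$$D=E+E^*-2\langle z,z^*\rangle,\qquad \|u\|^2\|v\|^2=wE,\qquad w^2\alpha^2\|U\|^2=wE^*.$$

**Step 1: The convex part.** For a unit vector $\xi$,
$$(U+tu\xi^\top)(v+tw\alpha P\xi)=z+tJ\xi+t^2w(\xi^\top P\xi)z^*,\qquad J=uv^\top+w\alpha UP.$$
Since $JP=w\alpha U-uv^\top$, we have $\|J\|^2=wD$. Also $\mathrm{tr}\,P=r-2$. The second derivatives of $h$, summed over $\xi=\xi_j$, are therefore at most
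$$\lambda(\chi-1)wD+2w(r-2)\langle\nabla h(z),z^*\rangle. \tag{9}$$

**Step 2: The quartic part.** The coefficient of $t^2$ in $\|U+tu\xi^\top\|^2\|v+tw\alpha P\xi\|^2$ is
$$wE+wE^*-4w\alpha(u^\top U\xi)(\xi^\top v).$$
So the quartic term contributes
$$\lambda w\big[r(E+E^*)-4\langle z,z^*\rangle\big]. \tag{10}$$

**Step 3: Combining the parts.** We have $s=\langle\nabla h(z),z\rangle+\lambda E$ and $M=\langle\nabla h(z)-\nabla h(z^*),z-z^*\rangle$. Since $\nabla h(z^*)=\nabla g(z^*)-\lambda z^*$, it follows that
$$\langle\nabla h(z),z^*\rangle=s-M-\langle\nabla g(z^*),z-z^*\rangle+\lambda\big(\langle z,z^*\rangle-E-E^*\big).$$
Insert this in (9) and add (10). The identity
$$2(r-2)\big(\langle z,z^*\rangle-E-E^*\big)+r(E+E^*)-4\langle z,z^*\rangle=-(r-4)D$$
then gives (4). ∎

## Appendix B: Population Landscape

### Proof of Theorem 1(a)

Expert $k$'s loss has the form in Lemma 1, with $U=X_k\Theta$, $u=X_k\theta^*$, and $g(z)=\sum_{t:k_t=k}[\psi(z_t)-\sigma(z_t^*)z_t]$. Here $\nabla g(z^*)=0$, so this loss is minimal exactly when $D_k=0$. All $D_k$ vanish together at $\Theta=\theta^*\xi_1^\top$, $v_k=\alpha_k\xi_1$. It thus suffices to show that every $D_k=0$.

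**Step 1: Every expert has nonpositive summed curvature.** Take a reduced point with zero gradient and positive semidefinite Hessian. Sum the Hessian over the $r$ directions
$$\big(\theta^*\xi_j^\top,\ (w_k\alpha_kP_k\xi_j)_{k\le K}\big). \tag{11}$$
If $U\ne0$, then $s_k=0$ and (4) bounds expert $k$'s contribution by $-2(r-2)w_kM_k\le0$.

If $U=0$, then $v_k=0$, and we take $w_k=1$ and any reflection $P_k$. Along (11), the logits equal $t^2(\xi_j^\top P_k\xi_j)z^*$ and the penalty is $O(t^4)$. The contribution is
$$2(r-2)\langle\nabla g(0),z^*\rangle\le-2(r-2)\lambda\|z^*\|^2.$$
The total is nonnegative, so each of these upper bounds is zero.

**Step 2: Every expert is fitted exactly.** If $U=0$, Step 1 gives $z^*=0$, so $D_k=0$. Otherwise, stationarity in $v_k$ gives
$$0=s_k=\sum_{t:k_t=k}\big(\psi'(z_t)-\psi'(z_t^*)\big)z_t+\lambda\big(\|U\|^2\|v_k\|^2-\|z\|^2\big). \tag{12}$$
We claim that each summand is positive unless $z_t=z_t^*$. This is clear if $u=0$. If $u\ne0$, then $M_k=0$, so $\psi''=\lambda$ strictly between $z_t$ and $z_t^*$. Since $\psi''>\lambda$ on $(-B,B)$, either $z_t=z_t^*$, or $z_t^*=\pm B$ and $z_t$ lies further out on the same side. The claim follows, and (12) yields $D_k=0$.

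**Step 3: The reward.** If $\alpha_kX_k\theta^*\neq0$, then $D_k=0$ forces $X_k\Theta$ to have rank one, with column space $\mathbb RX_k\theta^*$. When $\gamma>0$, applying (3) to each column gives $X\Theta=X\theta^*c^\top$ with $c\ne0$. ∎

### Proof of Theorem 1(b)

Assume first that $r\ge2$.

**Step 1: The design.** Let $e_0,\dots,e_r$ be the basis of $\mathbb R^{r+1}$ and $b=\min(B,1)/2$. Take $\theta^*=e_0$ and all trusts equal to $1$; the normalization of $\theta^*$ is immaterial here. Experts are indexed by $(i,s)\in\{1,\dots,r\}\times\{\pm1\}$. Expert $(i,s)$ labels:

- one *anchor* $b(e_0+se_i)$, with true logit $b$;
- the *probes* $b\varepsilon e_j$ for $1\le j\le r$, $j\ne i$, each with true logit $0$.

If the left side of (3) vanishes, the probes force $\theta\in\mathbb Re_0$. Hence $\gamma>0$ for all $\varepsilon>0$.

**Step 2: Eliminating the trusts.** Write $c=\Theta^\top e_0$, $a_j=\Theta^\top e_j$, and $q_{is}=c+sa_i$. Fix an expert with $q=q_{is}\neq0$. Its anchor's excess loss vanishes at $v=q/\|q\|^2$. By strong convexity, that excess is at least
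$$\tfrac12\lambda b^2\|q\|^2\,\big\|v-q/\|q\|^2\big\|^2 .$$
Since $\psi''(0)=\chi\lambda$, probe $j$ has the nonnegative excess loss
$$\tfrac12\lambda b^2\varepsilon^2\big[\|a_j\|^2\|v\|^2+(\chi-1)\langle a_j,v\rangle^2\big]+o(\varepsilon^2),$$
uniformly on bounded sets. The optimal trust is therefore $q/\|q\|^2+O(\varepsilon)$.

Let $f_\varepsilon(\Theta)$ be the total excess loss, minimized over the trusts and divided by $\lambda b^2\varepsilon^2/2$. As $\varepsilon\to0$, uniformly on compact sets where all $q_{is}\ne0$,
$$f_\varepsilon\to f=\sum_{i,s}\sum_{j\ne i}\left[\frac{\|a_j\|^2}{\|q_{is}\|^2}+(\chi-1)\frac{\langle a_j,q_{is}\rangle^2}{\|q_{is}\|^4}\right].$$

**Step 3: A strict minimum of the limit.** Both $f_\varepsilon$ and $f$ are unchanged by scaling $\Theta$ or multiplying it on the right by an orthogonal matrix. Work near $c=0$, $a_j=\xi_j$, and scale so that $\sum_j\|a_j\|^2=r$. The functions then depend only on the coordinates
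$$Z=(\langle a_i,a_j\rangle)_{ij}-I,\qquad \omega=(\langle c,a_j\rangle)_j,$$
where $Z$ is symmetric and traceless. All small $(Z,\omega)$ occur: take $a_j=(I+Z)^{1/2}\xi_j$ and $c=(I+Z)^{-1/2}\omega$.

The function $f$ is smooth and even in $\omega$, so its quadratic expansion has no mixed terms. At $\omega=0$,
$$f=2\sum_i\Big[\frac r{1+Z_{ii}}-1+(\chi-1)\sum_{j\ne i}\frac{Z_{ij}^2}{(1+Z_{ii})^2}\Big].$$
At $Z=0$, we have $\langle a_j,q_{is}\rangle=\omega_j$ for $j\ne i$, and
$$\sum_s\|q_{is}\|^{-2}=2-2\|\omega\|^2+8\omega_i^2+O(\|\omega\|^4).$$
Up to terms of third order, therefore,
$$f=2r(r-1)+2r\sum_iZ_{ii}^2+2(\chi-1)\sum_{i\ne j}Z_{ij}^2+2(r-1)(3+\chi-r)\|\omega\|^2 .$$
Since $\chi>1$ and $r<3+\chi$, the origin is a strict local minimum.

**Step 4: Returning to the loss.** Fix a small closed ball in $(Z,\omega)$ on which $f$ is uniquely minimized at the center. For small $\varepsilon$, uniform convergence gives an interior minimizer of $f_\varepsilon$, with positive value. Together with its optimal trusts, it is a local minimum of the loss with positive excess. It is reduced because all $q_{is}\ne0$.

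For a unit vector $\xi$, we have
$$\langle X\Theta\xi,X\theta^*\rangle=2rb^2\langle c,\xi\rangle,\qquad \|X\Theta\xi\|^2\ge2b^2\sum_i\langle a_i,\xi\rangle^2,\qquad \|X\theta^*\|^2=2rb^2.$$
Shrinking the ball makes the cosine uniformly as small as desired.

**Step 5: The scalar case.** For $r=1$, give both experts the probe $b\varepsilon e_1$. With $\omega=c/a_1$, Step 2 gives $f=\chi[(1+\omega)^{-2}+(1-\omega)^{-2}]$, which has a strict local minimum at $0$. Step 4 applies unchanged. The two optimal trusts have opposite signs, and all fitted logits lie inside $(-B,B)$. ∎

### Proof of Proposition 1

Take $\theta^*=(B,B)$. Each reliable expert has trust $1$ and labels $e_1$ and $\varepsilon e_2$. The adversary has trust $-1$ and labels $e_2$. For $\varepsilon>0$, one reliable expert already determines $\theta^*$ up to scale, so $\gamma>0$.

At $\varepsilon=0$ the flow decouples. By symmetry, the fitted reliable trusts share a value $a_R$. For constants $c_1,c_2>0$,
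$$\dot\theta_1=c_1a_R\,[\sigma(B)-\sigma(a_R\theta_1)],\qquad \dot a_R=c_2\theta_1\,[\sigma(B)-\sigma(a_R\theta_1)].$$
The bracket stays positive because its zeros are equilibria. Thus both variables increase, and $a_R\theta_1\to B$. The same holds for $-\theta_2$ and the adversary's fitted trust. The excess loss therefore tends to zero.

Let $h_0>0$ be the excess loss of predicting logit $0$ when the truth is $\pm B$. At some time $t_0$, the excess is below $h_0$ and $\theta_1>0>\theta_2$, with all trusts positive on $[0,t_0]$. By continuous dependence on parameters, this remains true for small $\varepsilon>0$. After $t_0$ the loss cannot increase. If $\theta_1$, $\theta_2$, or any trust reached zero, the excess would be at least $h_0$. So none of them changes sign. ∎

## Appendix C: Finite-Sample Analysis

Let $\zeta_k$ collect the noise variables $y_t-\pi_t$ of expert $k$. Put $\Lambda=\log(2N\chi G/\delta)$ and $R=5\chi G\sqrt N$.

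**Lemma 2 (Uniform noise bound).** *With probability at least $1-\delta$, for all $W\in\mathbb R^{d\times(r+1)}$ and $c_k\in\mathbb R^{r+1}$ with $\|W\|\le2$ and $\|c_k\|\le R$,*
$$\sum_k\Big[|\langle\zeta_k,X_kWc_k\rangle|-\frac\lambda{16}\|X_kWc_k\|^2\Big]_+\le C\chi r(d+K)\Lambda .$$

*Proof.* Fix $W$, $(c_k)$, and $o\in\{-1,0,1\}^K$. The variables $b_t=o_{k_t}x_t^\top Wc_{k_t}$ are determined before $y_t$ is drawn. By Hoeffding's lemma,
$$\exp\Big(\frac\lambda2\sum_{t\le n}\Big[(y_t-\pi_t)b_t-\frac\lambda{16}b_t^2\Big]\Big)$$
is a supermartingale in $n$. So the sum at $n=N$ exceeds $(2/\lambda)\log(1/\delta')$ with probability at most $\delta'$. Its maximum over $o$ is the left side of the lemma.

Take nets of precision $1/(6NR^2)$ for $W$ and $1/(6NR)$ for each $c_k$. Together they have at most $(30NR^2)^{(r+1)(d+K)}$ points. Rounding moves each $Wc_k$ by at most $1/(2NR)$, and so changes the sum by at most $1$. A union bound over the nets and over $o$ finishes the proof. ∎

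### Proof of Theorem 2

Work on the event of Lemma 2, and fix a near-critical point. Rescale $\theta^*$, and the trusts inversely, so that $\rho_k^*=\theta^{*\top}H_k\theta^*$ has minimum $1$ over $k$. Then $1\le\rho_k^*\le\kappa$. Put $Q=K^{1/p}=K^{4/r}$, and note that $r>8$.

**Step 1: Absorbing the ridge.** Append the rows $\sqrt{\eta m_k}\,I_d$ to $X_k$, obtaining $\tilde X_k$. Define $g_k$ by the terms $\psi(z_t)-y_tz_t$ on the original rows and $\frac\lambda2z^2$ on the new ones. The function $\ell$ of Lemma 1, at $U=\tilde X_k\Theta$, is then exactly expert $k$'s share of the first two terms of (5).

Apply the lemma with $u=\tilde X_k\theta^*$. Write $\tilde z_k,\tilde z_k^*$ for the extended logits. The weights $w_k=\rho_k^*/\rho_k$ satisfy
$$1/T\le w_k\le\kappa S. \tag{13}$$
Padding $\zeta_k$ with zeros, we have $-\nabla g_k(\tilde z_k^*)=\zeta_k+\nu_k$. Here $\nu_k$ collects the misspecification and ridge terms, and
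$$\sum_k\|\nu_k\|^2\le A+\lambda^2\eta NG^2=A+\lambda^2 .$$

**Step 2: First-order conditions.** By (6) and Cauchy–Schwarz,
$$|\langle\nabla_\Theta F,\Theta\rangle|+\sum_k|s_k|\le1 .$$
Along $(t\Theta,V/t)$ only $S$ and $T$ change, and the derivative of $F$ at $t=1$ is $2\mu(T-S)$. Since $\mu\ge1$, this gives $T\le S+1$.

With the notation of Appendix A, convexity of $h$ and $\|\nabla h(0)\|=\sqrt{m_k}/2$ give
$$1\ge s_k\ge\lambda E_k-\tfrac12\sqrt{m_kE_k}.$$
Hence $E_k\le m_k/\lambda^2$. As $E_k\ge\eta m_k\|\Theta\|^2\|v_k\|^2$, we obtain $\|\Theta\|\|v_k\|\le4\chi G\sqrt N$. Therefore $\Theta v_k-\alpha_k\theta^*=Wc_k$, with $W=[\Theta/\|\Theta\|,\ \theta^*/\|\theta^*\|]$ and $\|c_k\|\le R$.

**Step 3: Curvature of the data terms.** We use Lemma 2, the bound $\|\tilde z_k-\tilde z_k^*\|^2\le D_k$, and the inequality $\|\nu_k\|\sqrt{D_k}\le\frac\lambda{16}D_k+\frac4\lambda\|\nu_k\|^2$. For $C_0$ large enough, they give numbers $\Gamma_k\ge0$ with
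$$|\langle\nabla g_k(\tilde z_k^*),\tilde z_k-\tilde z_k^*\rangle|+|s_k|\le\frac\lambda8D_k+\Gamma_k,\qquad\sum_k\Gamma_k\le\mu .$$
Now $r-3-\chi\ge r/2$. By (4) and (13), the second derivatives of the first two terms of $F$, summed over the directions (11), are at most
$$2r\kappa S\mu-\frac{\lambda r}4\sum_kw_kD_k . \tag{14}$$

**Step 4: Curvature of the regularizer.** Let primes denote derivatives along $\Theta+t\theta^*\xi_j^\top$. Then $\rho_k''=2\rho_k^*$, and
$$\sum_j(\rho_k')^2=4\|\Theta^\top H_k\theta^*\|^2\le4\rho_k\rho_k^* .$$
For $q=\pm p$ we have $q(q-1)\ge0$, so
$$\sum_j(\rho_k^q)''\le q\,(2r+4q-4)\,\rho_k^*\rho_k^{q-1}.$$
The map $x\mapsto x^{1/p}$ is increasing and concave. Together with the power-mean inequality, this gives
$$\sum_jS''\le-(r-4)S^{1-p}\sum_k\rho_k^{-p-1}\le-\frac{rS^2}{2Q}, \tag{15}$$
$$\sum_jT''\le3r\kappa\,T^{1-p}\sum_k\rho_k^{p-1}\le3r\kappa Q . \tag{16}$$

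**Step 5: Second-order condition.** Our normalization gives $\frac12\le\|\theta^*\|^2\le1/\eta$. Hence $\alpha_k^2\le2G^2$ and $w_k\le2S/\eta$. Each direction (11) thus has squared norm at most $8KG^2(1+S^2)/\eta^2$. By (6), the summed second derivative of $F$ is at least $-1$. Combining (14)–(16) and dividing by $r$,
$$\frac\lambda4\sum_kw_kD_k+\frac{\mu S^2}{2Q}\le2\mu\kappa S+4\mu\kappa Q .$$
Dropping the first term gives $S\le6\kappa Q$, and so $T\le7\kappa Q$. Since $2\kappa S-S^2/(2Q)\le2\kappa^2Q$, we also have $\sum_kw_kD_k\le24\mu\kappa^2Q/\lambda$. By (13),
$$\sum_kD_k\le168\,\kappa^3Q^2\mu/\lambda . \tag{17}$$
This proves (7).

**Step 6: Running time.** All three terms of (5) are nonnegative. On the set $\{F\le F_0\}$, therefore,
$$S,T\le F_0,\qquad \frac1{2F_0}\le\|\Theta\|^2\le\frac{F_0}\eta,\qquad\|v_k\|^2\le\frac{4F_0^2}{\lambda\eta}.$$
Within distance $1/(4\sqrt{F_0})$ of this set, every $\rho_k\ge\eta/(8F_0)$. As $\psi''$ is Lipschitz, the gradient and Hessian of $F$ are $\Pi$-Lipschitz on each such ball, for a polynomially bounded $\Pi\ge4\sqrt{F_0}$.

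There is an inverse-polynomial $\epsilon\le1$ such that, on $\{F\le F_0\}$, failure of (6) implies $\|\nabla F\|>\epsilon$ or a Hessian eigenvalue below $-\epsilon$. In the first case, move distance $\epsilon/\Pi$ along $-\nabla F$. In the second, move that distance along the eigenvector, signed so that the first derivative is nonpositive. By Taylor's theorem, $F$ falls by at least $\epsilon^3/(3\Pi^2)$. At most $3\Pi^2F_0/\epsilon^3$ such steps can occur. ∎

### Proof of Corollary 1

Return to the scale $\|X\theta^*\|^2=N$, so that $\rho_k^*\ge\|X_k\theta^*\|^2/m_k\ge1/\kappa$. The quantities $D_k,S,T$ are unchanged. Since $Q\le e^4$, we have $S,T\le C\kappa$ and $\sum_kD_k\le C\kappa^3\chi\mu$.

**Step 1: The heads align with the reward.** Let $U=\tilde X_k\Theta$ and $u=\tilde X_k\theta^*$. Minimizing $D_k$ over $v_k$, and then discarding the ridge rows, gives
$$D_k\ge\alpha_k^2\frac{\|u\|^2}{\|U\|^2}\Big(\|U\|^2-\frac{\|U^\top u\|^2}{\|u\|^2}\Big)\ge\frac{\alpha_k^2}{\kappa T}\sum_j\mathrm{dist}^2(X_k\Theta\xi_j,\ \mathbb RX_k\theta^*).$$
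Let $Y$ be the component of $X\Theta$ orthogonal to $X\theta^*$. By (3), $\|Y\|^2\le\kappa T\sum_kD_k/\gamma$. Since $X^\top X\succeq\eta NI$, we also have
$$\|X\Theta\|^2\ge\tfrac12\sum_km_k\rho_k\ge N/(2S).$$
Thus $\epsilon_0:=\|Y\|^2/\|X\Theta\|^2\le C\kappa^6\chi\mu/(\gamma N)$.

The top singular vector satisfies $\|X\Theta q\|^2\ge\|X\Theta\|^2-\|Y\|^2$. So the squared sine of the angle between $X\hat\theta$ and $X\theta^*$ is at most $\min\{1,\epsilon_0/(1-\epsilon_0)\}\le2\epsilon_0$. The left side of (8) is at most twice this squared sine, which proves (8).

**Step 2: The vote.** Negating $\hat\theta$ negates every vote, so assume $\hat\theta$ approximates $+\theta^*$. Write $u_k=X_k\theta^*$ and $\hat u_k=X_k\hat\theta$. Call expert $k$ *good* if
$$\|\hat u_k-u_k\|\le\|u_k\|/10\quad\text{and}\quad\|X_k\Theta v_k-\alpha_ku_k\|\le a\|u_k\|/10 .$$
A good expert has $|\hat\alpha_k-\alpha_k|\le(a+|\alpha_k|)/9$. It therefore abstains if $\alpha_k=0$, and votes $\mathrm{sign}(\alpha_k)$ otherwise.

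Since $m_k\le\kappa\|u_k\|^2$, the remaining experts hold at most
$$100\kappa\Big(\|X(\hat\theta-\theta^*)\|^2+a^{-2}\sum_kD_k\Big)\le C\kappa^7\chi\mu\,(\gamma^{-1}+a^{-2})$$
labels. Under the stated bound on $N$, this is less than $\beta N/2$. These experts change the tally by less than $\beta N$, so it stays positive and Algorithm 1 returns the correct sign. ∎
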